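# Flow Resampling Under Hard Resource Constraints: A Characterization of Priority Sampling

Claude

*Autonomous unpublished manuscript*

Abstract— **Priority sampling selects exactly $m$ flow records and renormalizes their sizes so that usage estimates are unbiased. The selected records may be merged and sampled again downstream, where only the renormalized sizes are known. This paper asks which fixed-size schemes can be reapplied in this way without the result depending on the order in which the records were processed.**

**We first show that priority sampling is such a scheme. Resampling its output with fresh random numbers, along any tree whose buffers are no smaller than the final one, gives exactly the distribution of a priority sample of the original flows.**

**Our main result is a converse for unbiased schemes that store only $m$ records and their sizes, and are defined for every $m$. Assume that a record larger than the smallest reported size acts only by occupying a slot, and that total variance is asymptotically optimal in large buffers. If the dependence on arrival order vanishes along some sequence of growing buffers, then the scheme is exactly priority sampling, for every $m$ and every input. None of these three conditions can be dropped.**

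## I. Introduction

### A. Background

Consider flow records $i\in I$ with sizes $x_i>0$. A sampling scheme retains some of them and reports an estimate $\widehat x_i$ for each, with $\widehat x_i=0$ for a discarded record. The scheme is *unbiased* if $\mathsf E[\widehat x_i]=x_i$. Its *total variance* is $V=\sum_i\mathsf{Var}(\widehat x_i)$.

In *threshold sampling* [7], each record is retained independently with probability
$$p_z(x_i)=\min\{1,x_i/z\}$$
and is reported with size $\max\{x_i,z\}$. This minimizes $V$ for a given mean number of samples, but the actual number is random.

Duffield, Lund and Thorup [6] introduced a version with a hard limit, now called *priority sampling* [8]. Record $i$ receives the priority $z_i=x_i/\omega_i$, where the $\omega_i$ are independent and uniform on $(0,1]$. The $m$ records of highest priority are reported with sizes $\max\{x_i,z'\}$, where $z'$ is the next highest priority. The estimates are unbiased, and uncorrelated if $m\ge2$. Szegedy [11] proved that, on every input, the total variance with $m+1$ samples is at most that of threshold sampling with a mean of $m$ samples.

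The later scheme VarOpt [3] attains the minimum of $V$ with exactly $m$ samples, and it preserves the total of the sizes.

### B. Motivation

One reason given in [6] for imposing hard limits is that flow records are resampled downstream. The queue of [6] holds a priority for each record, but what it reports is a list of keys and renormalized sizes. To the next stage, this looks like a list of unsampled flows. If that stage samples the list afresh, one might expect each such round to leave a trace in the final distribution.

For VarOpt, this situation is covered by the recurrence of [3]: a VarOpt sample of a union of VarOpt samples is again a VarOpt sample. That recurrence concerns membership of a class of distributions. Which member is obtained depends on how the records were ordered and merged. Section 2.4 of [3] lists priority sampling among the schemes that admit no such recurrence without auxiliary data.

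We ask for which schemes the *entire distribution* of the sample is determined by the flows alone. For such a scheme, anything proved about a single round, including tail bounds and variance estimators, applies however the records were ordered.

### C. Contribution and Outline

Section II defines the model, in which a sampler remembers only its retained records and their current sizes. We show that priority sampling does satisfy the recurrence of [3], with no auxiliary data and as an identity of distributions.

Section III contains the main result. Among samplers in this model that leave large flows alone and are asymptotically efficient, priority sampling is the only one that is order independent, even in the limit of large buffers. We assume no priorities, no formula for the estimates, no continuity and no scale invariance.

Section IV shows that each hypothesis is needed. Section V treats a single buffer size $m\ge2$. There, under a proportionality condition on small flows, order independence forces the zero covariances found in [6]. Section VI reviews related work and Section VII concludes. Proofs are collected in Section VIII.

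## II. Resampling Without Priorities

### A. Samplers and Order Sensitivity

A *record* is a label together with a positive size. Distinct records have distinct labels, and a flow's key travels with its label.

A *reduction* of capacity $m$ is a Markov kernel $K_m$ that takes a set of $m+1$ records, discards one, and assigns new positive sizes to the others. We require it to be unbiased and to commute with relabeling. A *sampler* is a sequence $K=(K_m)_{m\ge1}$ of reductions.

At capacity $m$, a sampler processes a stream as follows. It stores the first $m$ records. Each later record is added to the buffer, and $K_m$ is applied to the current sizes with fresh randomness. The current size of each record is then a martingale, so the final sizes are unbiased.

The *order sensitivity* $\delta_m$ is the supremum, over all finite sets of records and all pairs of arrival orders, of the total variation distance between the two laws of the final buffer. We call $K_m$ *order independent* if $\delta_m=0$.

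### B. The Resampling Identity

Let $P_m(A)$ be a priority sample of the set $A$, regarded as a set of records with the renormalized sizes. Put $P_m(A)=A$ if $\#A\le m$.

*Theorem 1:* Let $A$ and $B$ be disjoint finite sets of records, and let $1\le m\le m'$. If the two rounds use independent random numbers, then
$$P_m\big(P_{m'}(A)\cup B\big)\ \stackrel{d}{=}\ P_m(A\cup B). \tag{1}$$

*Remarks:*

- Take $m'=m$ and $\#B=1$. The sampler whose reduction is priority sampling of $m$ out of $m+1$ records then outputs $P_m$ of the whole stream. It is order independent, and it stores no priorities.
- Consider a tree in which each node takes a priority sample of the union of its inputs. Suppose the root has capacity $m$ and the other nodes have capacity at least $m$. By (1), a child of the root can be removed and its inputs passed directly to the root. Repeating this shows that the root outputs $P_m$ of all the flows.

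## III. Characterization of Priority Sampling

### A. Large Flows and Efficiency

Write $\tau$ for the smallest size in an output. Our first condition says that a record larger than $\tau$ is reported exactly, and affects the others only by using up a slot. Let $K_0$ discard its single input.

**(L)** *Large flows.* Let $m\ge0$, let $A$ be a set of $m+1$ records, and let $\beta$ be a further record of size $b$. The laws of $K_{m+1}(A\cup\{\beta\})$ and of $K_m(A)\cup\{\beta\}$ coincide on the set of outputs with $\tau<b$.

The second condition asks for first-order optimality when the traffic and the buffer grow together, as in Section V-C of [6].

**(E)** *Efficiency.* Fix sizes $c_1,\dots,c_k$ and positive numbers $\nu_1,\dots,\nu_k$ with sum greater than 1. Define $z$ by $\sum_j\nu_jp_z(c_j)=1$. At capacity $m$, offer $\lceil\nu_jm\rceil$ records of size $c_j$ for each $j$. Then for some choice of arrival orders,
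$$\limsup_{m\to\infty}\frac Vm\le\sum_j\nu_jc_j^2\left(\frac1{p_z(c_j)}-1\right). \tag{2}$$

The right side of (2) is the value attained by threshold sampling. As an alternative to (E), we can prescribe the form of the estimates.

**(T)** *Threshold form.* In every reduction, a retained record of size $x_i$ receives the size $\max\{x_i,\tau\}$.

### B. The Main Theorem

*Theorem 2:* Let a sampler satisfy (L), and either (E) or (T). If
$$\liminf_{m\to\infty}\delta_m=0,$$
then for every $m\ge1$, the reduction $K_m$ is priority sampling of $m$ out of $m+1$ records. Conversely, priority sampling satisfies (L), (E) and (T), and has $\delta_m=0$ for all $m$.

*Remarks:*

- Condition (E) and the condition on $\delta_m$ concern only large buffers. The conclusion is exact for all buffers.
- Under these hypotheses, the known drawbacks of priority sampling cannot be repaired. The estimates must be unbounded, the total cannot be exact, and the variance at $m=1$ must be infinite.

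The intuition is as follows. Offer a few records to a very large buffer, together with enough records of size $b$ to fill it. If the size $b$ records come first, the few are sampled almost independently at threshold $b$. If instead all but $h$ of them come first, then by (L) the few compete for $h$ slots according to $K_h$, as long as the smallest size stays below $b$. Order independence says that the two experiments agree. Their agreement for every $b$ determines $K_h$.

## IV. Role of the Hypotheses

### A. Order Sensitivity of VarOpt

The VarOpt reduction [2], [3] finds the $z$ with $\sum_i(1-p_z(x_i))=1$. It discards record $i$ with probability $1-p_z(x_i)$, and reports each other record $j$ with size $\max\{x_j,z\}$.

*Theorem 3:* The VarOpt sampler satisfies (L), (E) and (T), and $\delta_m\to1$ as $m\to\infty$.

Thus two samplers that agree on (L), (E) and (T) lie at opposite extremes of order sensitivity.

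### B. Other Order Independent Samplers

Fix $\eta\ge0$, and let a level $z$ rise from 0. Give each record an independent right-continuous path $Y_i(z)$ with $Y_i(0)=x_i$, as follows.

- While $Y_i(z)>z$, the record waits and $Y_i$ is constant.
- Once the level reaches it, the record is *active*, and $Y_i(z)=z$ until its next event.
- An active record *dies* at rate $(1+\eta)/z$, after which $Y_i=0$ forever. It *doubles* at rate $\eta/z$, after which it waits at size $2z$.

Let $R^\eta_m(A)$ be the set of live records, with their current sizes, at the first level at which at most $m$ records of $A$ are alive. When $\eta=0$, record $i$ survives level $z$ with probability $p_z(x_i)$. Its death level is then distributed as its priority, so $R^0_m=P_m$.

*Theorem 4:* Let $\eta\ge0$.

(i) The schemes $R^\eta_m$ are unbiased, satisfy (L), and satisfy (1) in place of $P_m$.

(ii) On every input, the total variance of $R^\eta_m$ is at most $1+\eta$ times that of $P_m$.

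(iii) If $\eta>0$ and $m\ge2$, the reduction $R^\eta_m$ differs from $P_m$.

A fixed $\eta>0$ gives an order independent sampler that satisfies (L), so the hypothesis "(E) or (T)" is needed. The choice $K_m=R_m^{1/m}$ gives an order independent sampler that satisfies (E), so (L) is needed too.

## V. Variance at a Single Buffer Size

Part of Theorem 2 survives at one fixed capacity, without (L), (E) or (T). We instead assume that, against a heavy background, the chance of retaining two given flows is asymptotically proportional to the product of their sizes.

**(P)** *Proportionality.* There are streams $B_1,B_2,\dots$, numbers $\varepsilon_k>0$ and a constant $C$ with the following property. Let $A$ be any stream of $m$ or $m+1$ further records, and let $i\ne j$ belong to $A$. Let $r_k(A)$ be the probability that both are in the final buffer when $B_k$ is followed by $A$. Then $r_k(A)\le C\varepsilon_kx_ix_j$, and $r_k(A)/\varepsilon_k\to x_ix_j$ as $k\to\infty$.

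*Theorem 5:* Let $m\ge2$, and let $K_m$ be order independent and satisfy (P). Then on every stream, $\mathsf E[\widehat x_i\widehat x_j]=x_ix_j$ for $i\ne j$. On $n>m$ flows of equal size $x$,
$$\mathsf{Var}(\widehat x_i)\ge x^2\,\frac{n-m}{m-1}. \tag{3}$$
Priority sampling satisfies (P) and attains equality in (3).

The denominator $m-1$ was read in [6] as a degree of freedom spent on finding the threshold. Theorem 5 shows that every order independent reduction satisfying (P) pays at least this cost, whether or not it uses a threshold.

## VI. Related Work

The selection rule of priority sampling appears in survey statistics as Ohlsson's sequential Poisson sampling [10]. The estimator, the vanishing covariances and the equality case of (3) are from [6]. Szegedy's theorem [11] shows that the scheme is nearly optimal, but does not single it out, since VarOpt is at least as accurate.

The closest work is that of Cohen, Duffield, Kaplan, Lund and Thorup [3]. The model of Section II-A, in which adjusted sizes are treated as original sizes, is theirs, and so is the form of (1). Their streaming sampler has the same distribution as Chao's procedure [2]. Tillé's elimination procedure [12] is variance optimal and ignores arrival order, but it works on the whole input at once. Multistage sampling of flow records is analyzed in [4].

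The probabilistic ingredient of Theorem 1 is familiar. Conditioning on the threshold is used in [5], [6], [13], and a martingale treatment of priority estimates appears in [1].

For $m=1$, the reported size of a priority sample of two records is their *Kendall convolution*, in Urbanik's theory of generalized convolutions. With labels ignored, the case $m=m'=1$ of Theorem 1 amounts to the associativity of that operation. Jasiulis-Gołdyn, Misiewicz, Omey and Wesołowski [9] study this convolution and its lack of memory property. That theory concerns a single retained value. It contains many associative operations, including ordinary addition, which corresponds to VarOpt with $m=1$.

## VII. Summary and Conclusions

Priority sampling can be reapplied to its own reported sizes, with fresh randomness, without changing the distribution of the final sample. Among unbiased samplers that keep no other state, satisfy (L), and are asymptotically efficient or of threshold form, it is the only one whose dependence on arrival order can vanish in large buffers.

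We have not treated samplers with auxiliary state, or aggregation of records by key between rounds. Two questions remain open. Is priority sampling the only order independent reduction of threshold form at a single capacity $m\ge2$? And can (L) be dropped from Theorem 2 if the identity (1) is required for all $m\le m'$?

## VIII. Proofs of Theorems

PROOF OF THEOREMS 1 AND 4: Theorem 1 is the case $\eta=0$ of Theorem 4(i).

(i) *Unbiasedness.* While a record is active, the expected rate of change of its size is
$$1+\frac\eta z\,z-\frac{1+\eta}z\,z=0.$$
Also $0\le Y_i(z)\le\max\{x_i,2z\}$, so $Y_i$ is a martingale. A live record has $Y_i(z)\ge z$. Its death level $D_i$ therefore satisfies
$$\mathsf P[D_i>z]\le p_z(x_i). \tag{4}$$
The $D_i$ are independent, finite and almost surely distinct.

Let $\zeta$ be the stopping level. The event $\zeta>z$ requires at least two live records, so it has probability $O(z^{-2})$. Hence $\mathsf E[Y_i(z);\zeta>z]\to0$. Optional stopping at $\min\{z,\zeta\}$ now gives $\mathsf E[Y_i(\zeta)]=x_i$.

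*Condition (L).* An output with $\tau<b$ can only occur at a stopping level below $b$. At such levels the record $\beta$ is alive and unchanged. So on this event, the process for $A\cup\{\beta\}$ with capacity $m+1$ and the process for $A$ with capacity $m$ stop together, with the same sizes on $A$.

*The identity.* Run the paths of all records of $A\cup B$. Let $\sigma$ be the first level at which at most $m'$ records of $A$ are alive. Let $\zeta$ be the first at which at most $m$ records of $A\cup B$ are alive. Since $m\le m'$, we have $\zeta\ge\sigma$.

Form a second system by replacing $Y_i(z)$ with $Y_i(\max\{z,\sigma\})$ for $i\in A$. A survivor has $Y_i(\sigma)\ge\sigma$, and a fresh path started from that size would be constant up to level $\sigma$. By the strong Markov property, given the history of $A$ up to $\sigma$, the survivors' modified paths are therefore independent fresh paths from the sizes $Y_i(\sigma)$. They are also independent of the paths of $B$. So the second system, stopped at capacity $m$, realizes $R^\eta_m(R^\eta_{m'}(A)\cup B)$.

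The two systems coincide from level $\sigma$ onward. If the second has not stopped before $\sigma$, their outputs agree. If it stops before $\sigma$, then $m'$ records of $A$ are alive in it at that point. This forces $m'=m$, with all of $B$ dead. Both systems then output $(Y_i(\sigma))_{i\in A}$.

(ii) The martingale $Y_i$ has finite variation, and its jumps at level $z$ are $\pm z$. So the variance of $Y_i(\min\{z,\zeta\})$ is the expected sum of its squared jumps. By Jensen's inequality and Fatou's lemma, this variance increases to $\mathsf{Var}(Y_i(\zeta))$ as $z\to\infty$. Doublings occur at $\eta/(1+\eta)$ times the rate of deaths, so
$$V=\frac{1+2\eta}{1+\eta}\ \mathsf E\sum_{i\text{ discarded}}D_i^2 .$$
The sum omits the $m$ largest $D_i$, so it is nondecreasing in each $D_i$. By (4), which is an equality when $\eta=0$, its expectation is largest at $\eta=0$. The prefactor is at most $1+\eta$.

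(iii) Take $m+1$ records of equal size. With positive probability, one doubles and another dies while the first is still waiting, with no other event. The output then contains unequal sizes, which is impossible under $P_m$. ∎

In what follows, $b^M$ denotes a set of $M$ additional records of size $b$.

*Lemma 1:* Assume (L).

(i) The size of a retained record never decreases.

(ii) Once the buffer is full, $\tau$ never decreases.

(iii) At capacity $M$, after any stream that contains $b^M$, we have $\tau\ge b$.

PROOF OF LEMMA 1: By (L), a reduction leaves unchanged every input record that is larger than the output value of $\tau$. Any other retained record has old size at most $\tau$ and new size at least $\tau$. This gives (i).

If $\tau$ decreased in some step, all records of the old buffer would be retained unchanged. The buffer would then be the same as before, a contradiction. This gives (ii).

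If the final $\tau$ were below $b$, then by (ii) all of $b^M$ would be retained unchanged. These records fill the buffer, so $\tau=b$, a contradiction. ∎

For a vector $x$ of nonnegative sizes, let $T_b(x)$ denote the law of the vector of estimates under threshold sampling at $b$.

*Lemma 2:* Assume the hypotheses of Theorem 2, and let $M\to\infty$ along a sequence with $\delta_M\to0$. Fix $b>0$ and a finite set $A$ with sizes $x$. Put $a_i=\max\{x_i,b\}$. Process $A\cup b^M$ at capacity $M$ in any order, and let $Y=(Y_i)_{i\in A}$ be the final sizes. Then
$$\mathsf E\,\big|Y_i-a_i\mathbf 1\{Y_i>0\}\big|\to0\qquad(i\in A), \tag{5}$$
and $Y$ converges in law to $T_b(x)$.

Call the order "$b^M$ first, then $A$" the *standard order*. Under (L) and (T), the conclusions hold for the standard order with no assumption on $\delta_M$.

PROOF OF LEMMA 2: Write $p_i=p_b(x_i)=x_i/a_i$. By Lemma 1, $Y_i>0$ implies $Y_i\ge a_i$. Unbiasedness then gives, in every order,
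$$\mathsf E\,\big|Y_i-a_i\mathbf 1\{Y_i>0\}\big|=a_i\big(p_i-\mathsf P[Y_i>0]\big). \tag{6}$$
In particular $\mathsf P[Y_i>0]\le p_i$. We first treat the standard order.

(i) *Marginals under (T).* By Lemma 1(ii), a retained record has $Y_i=\max\{x_i,\tau\}$, where $\tau\ge b$ is the final minimum. The final sizes sum to at least $M\tau$, and their sum has mean $Mb+\sum_jx_j$. Hence the left side of (6) is at most $\mathsf E[\tau-b]\le\sum_jx_j/M$. Thus $\mathsf P[Y_i>0]\to p_i$.

(ii) *Marginals under (E).* In the setting of (E), let $n_j=\lceil\nu_jm\rceil$, and let $\pi_j$ be the average retention probability in class $j$. The Cauchy–Schwarz and Jensen inequalities give
$$V\ge\sum_jn_jc_j^2(1/\pi_j-1).$$
Also $\sum_jn_j\pi_j=m$. By (2), every limit point of $(\pi_j)$ therefore satisfies
$$\sum_j\nu_j\left(\frac{c_j^2}{\pi_j}+z^2\pi_j\right)\le\sum_j\nu_j\left(\frac{c_j^2}{p_z(c_j)}+z^2p_z(c_j)\right).$$
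The function $\pi\mapsto c^2/\pi+z^2\pi$ has its unique minimum on $(0,1]$ at $p_z(c)$. Hence $\pi_j\to p_z(c_j)$.

Apply this to the input consisting of $b^M$ and of $\lceil\epsilon M\rceil$ copies of each record of $A$, counting the record itself as one copy. The threshold $z(\epsilon)$ solves $p_z(b)+\epsilon\sum_ip_z(x_i)=1$, so $z(\epsilon)\to b$ as $\epsilon\to0$.

Let $i'$ be a copy of $i$. Exchanging their labels in the order supplied by (E) gives an order in which $i$ has the retention probability that $i'$ had. Compare this with the order "$b^M$, then $A$, then the other copies". In the latter, $i$ is retained with probability at most $\mathsf P[Y_i>0]$, because a discarded record never returns. So in the order supplied by (E), every copy of $i$ is retained with probability at most $\mathsf P[Y_i>0]+\delta_M$.

Averaging over the copies gives $\liminf\mathsf P[Y_i>0]\ge p_{z(\epsilon)}(x_i)$. Letting $\epsilon\to0$ yields $\mathsf P[Y_i>0]\to p_i$.

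(iii) *Independence.* Let $W_i$ be the size of record $i$ just after its own insertion. Let $q_i$ be the conditional probability that $W_i>0$, given everything before that insertion. The conditional mean of $W_i$ is $x_i$, and $W_i>0$ implies $W_i\ge a_i$. Hence $q_i\le p_i$.

On the other hand, $\mathsf E[q_i]\ge\mathsf P[Y_i>0]\to p_i$. It follows that
$$\mathsf E|q_i-p_i|\to0\quad\text{and}\quad\mathsf P[W_i>0,\ Y_i=0]\to0.$$
By coupling one insertion at a time, the law of $(\mathbf 1\{W_i>0\})_i$ is within total variation distance $\sum_i\mathsf E|q_i-p_i|$ of that of independent indicators with means $p_i$. Together with (6), this proves the lemma for the standard order.

(iv) *Other orders.* Changing the order moves the law of $Y$ by at most $\delta_M$. So the limit law is the same, and still $\mathsf P[Y_i>0]\to p_i$. Then (5) follows from (6). ∎

*Lemma 3:* Assume the hypotheses of Theorem 2. Let $A$ have $h+1$ records with sizes $x$, where $h\ge1$. Let $y$ be the vector of sizes output by $K_h(A)$, and let $\tau$ be its smallest positive coordinate. For every $b>0$,
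$$T_b(x)=\mathsf E\big[T_b(y);\ \tau<b\big]+\rho_b, \tag{7}$$
where $\rho_b$ is a nonnegative measure carried by vectors with at least $h$ positive coordinates.

PROOF OF LEMMA 3: Let $M\to\infty$ as in Lemma 2. At capacity $M$, process $b^{M-h}$, then $A$, then $h$ more records of size $b$. By Lemma 2, the vector $Y$ of final sizes of $A$ converges in law to $T_b(x)$.

The first reduction occurs when the last record of $A$ arrives, and its input is $A\cup b^{M-h}$. Let $U$ be its output. Let $G$ be the event that the smallest size in $U$ is below $b$.

*On $G$.* Applying (L) $M-h$ times shows that the law of $U$ restricted to $G$ is that of $y\cup b^{M-h}$ restricted to $\{\tau<b\}$. Given $U=y\cup b^{M-h}$, the rest of the computation is a run of the sampler on an ordering of $y\cup b^M$. Apply Lemma 2 to each fixed $y$ and use bounded convergence. The law of $Y$ restricted to $G$ then converges weakly to the first term on the right of (7).

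Consequently, the law of $Y$ restricted to $G^c$ converges weakly to a nonnegative measure $\rho_b$ that satisfies (7).

*On $G^c$.* Since $U$ has $M$ records, at least $h$ of them belong to $A$. Let $u_i$ be the size of $i$ in $U$, and put $F_i=G^c\cap\{u_i>0\}$. On $F_i$ we have $u_i\ge a_i=\max\{x_i,b\}$, using Lemma 1(i). The martingale property and (5) give
$$a_i\mathsf P[F_i]\le\mathsf E[u_i;F_i]=\mathsf E[Y_i;F_i]\le a_i\mathsf P[F_i,\ Y_i>0]+o(1).$$
Thus $\mathsf P[F_i,\ Y_i=0]\to0$.

Let $O$ be the open set of vectors in which fewer than $h$ coordinates are at least $b$. Every positive $Y_i$ is at least $b$, so we have shown that $\mathsf P[G^c,\ Y\in O]\to0$. By the portmanteau theorem, $\rho_b(O)=0$. ∎

PROOF OF THEOREM 2: Priority sampling satisfies (L) by Theorem 4, and has $\delta_m=0$ by Theorem 1. It satisfies (T) because $\tau=z'$ whenever some size is changed. It satisfies (E) by Szegedy's theorem, as stated in Section I-A. This proves the converse.

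It remains to show that (7) determines the law of $y$. Since priority sampling also satisfies (7), this will prove the theorem.

(i) *The form of the output.* Let $\ell$ be the discarded record. The measure $T_b(y)$ has an atom at the vector with coordinates $\max\{y_i,b\}$ for $i\ne\ell$, and $0$ at $\ell$. Since $\rho_b\ge0$, this vector lies in the finite support of $T_b(x)$, almost surely on $\{\tau<b\}$. That is,
$$x_\ell<b\quad\text{and}\quad\max\{y_i,b\}=\max\{x_i,b\}\quad(i\ne\ell).$$
Almost surely, this holds for all rational $b>\tau$ at once. Let $b$ decrease to $\tau$, and use $y_i\ge\tau$, to obtain
$$x_\ell\le\tau\quad\text{and}\quad y_i=\max\{x_i,\tau\}\quad(i\ne\ell). \tag{8}$$
So $y$ is determined by $(\ell,\tau)$. Moreover, (8) shows that at least two of the $x_i$ are at most $\tau$. Thus $\tau\ge s$, where $s$ is the second smallest input size.

(ii) *The law of $\tau$.* Let $N$ denote the number of positive coordinates of a vector, and integrate $(h-N)^+$ against (7). The measure $\rho_b$ contributes nothing. On the left, use
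$$(h-N)^+=h-N+\mathbf 1\{N=h+1\}.$$
After multiplication by $b$, we obtain for all $b>0$
$$bh-\sum_i\min\{x_i,b\}+b\prod_ip_b(x_i)=\mathsf E\sum_{i\ne\ell}(b-y_i)^+. \tag{9}$$

Take $b>s$ different from all the $x_i$, and let $k=\#\{i:x_i<b\}\ge2$. The left side of (9) has derivative
$$(k-1)\Big(1-\prod_ip_b(x_i)\Big).$$
The right side has left derivative $\mathsf E\,\#\{i\ne\ell:y_i<b\}$. By (8), this count is $k-1$ if $\tau<b$, and $0$ otherwise. Therefore
$$\mathsf P[\tau\ge b]=\prod_ip_b(x_i). \tag{10}$$

(iii) *The joint law of $\ell$ and $\tau$.* By (7) and (10), the total mass of $\rho_b$ is $\prod_ip_b(x_i)$. This is exactly the mass that $T_b(x)$ gives to $\{N=h+1\}$, and $T_b(y)$ gives that set no mass. So $\rho_b$ is carried by $\{N=h+1\}$.

For $j\in A$, let $\mu_j(dt)=\mathsf P[\ell=j,\ \tau\in dt]$. Evaluate (7) on the vectors whose only zero coordinate is $j$:
$$(1-p_b(x_j))\prod_{i\ne j}p_b(x_i)=\int_{[s,b)}\prod_{i\ne j}p_b(\max\{x_i,t\})\,\mu_j(dt).$$
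For $t\le b$ we have $p_b(\max\{x,t\})=p_b(x)/p_t(x)$. Hence
$$\int_{[s,b)}\frac{\mu_j(dt)}{\prod_{i\ne j}p_t(x_i)}=1-p_b(x_j). \tag{11}$$
This holds for all but finitely many $b>s$, and the integrand is strictly positive. So (11) determines $\mu_j$ for every $j$. By (8), the law of $y$ is determined. ∎

PROOF OF THEOREM 3: In the VarOpt reduction, at least two inputs are smaller than $z$. One of them is retained, so $\tau=z$ and (T) holds. A record of size $b>z$ contributes nothing to the equation for $z$, which gives (L). The total variance of VarOpt equals that of threshold sampling with mean sample size $m$ [3], which gives (E).

Fix $h$. At capacity $M>h$, offer $M$ records of size 1 and a set $A$ of $2h$ records of size $1/2$. Let $N$ be the number of records of $A$ in the final buffer. In the standard order, $N$ converges in law to $\mathrm{Binomial}(2h,1/2)$, by the last part of Lemma 2.

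Now offer $M-h$ unit records, then $A$, then the other $h$ unit records. For $j\le h$, the $j$th reduction has threshold $(h+j)/(2h)\le1$, so it discards no unit record. After these $h$ reductions, exactly $h$ records of $A$ remain, and all sizes equal 1.

In each later reduction, the $M$ stored records have equal sizes, so each is discarded with probability at most $1/M$. Hence $\mathsf P[N=h]\ge1-h^2/M$ in this order. It follows that
$$\liminf_{M\to\infty}\delta_M\ge1-\binom{2h}{h}4^{-h}.$$
The right side tends to 1 as $h\to\infty$. ∎

PROOF OF THEOREM 5: Let $A$ have $m+1$ records, let $y$ be the output of $K_m(A)$, and fix $i\ne j$ in $A$. By order independence, we may process $A$ before $B_k$. This gives
$$r_k(A)=\mathsf E[r_k(y)],$$
where $r_k(y)=0$ if $i$ or $j$ has been discarded. Divide by $\varepsilon_k$ and let $k\to\infty$. Fatou's lemma gives $\mathsf E[y_iy_j]\le x_ix_j$. So $Cy_iy_j$ is an integrable dominating function, and dominated convergence gives $\mathsf E[y_iy_j]=x_ix_j$.

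Along any stream, the product of the current sizes of two records is therefore a martingale. (A step that involves only one of them preserves the expected product by unbiasedness.) This proves the first claim.

Only $m$ estimates are nonzero, so $m\sum_i\widehat x_i^2\ge(\sum_i\widehat x_i)^2$. For $n$ flows of size $x$ with $V<\infty$, taking expectations gives
$$m(V+nx^2)\ge V+n^2x^2.$$
Thus $V\ge nx^2(n-m)/(m-1)$, which also holds if $V=\infty$. Order independence and relabeling make the $n$ variances equal, so (3) follows.

For priority sampling, equality in (3) is equation (30) of [6]. To verify (P), let $B_k$ consist of $m$ records of size $k$. Then $r_k(A)=\mathsf E[p_Z(x_i)p_Z(x_j)]$, where $Z$ is the $(m-1)$st largest priority among the records other than $i$ and $j$. Since $Z\ge k$, we have $r_k(A)\le x_ix_j/k^2$. As $k\to\infty$, the ratio $k/Z$ converges in law to the $(m-1)$st smallest of $m$ independent uniform variables. Let $\kappa>0$ be the second moment of that limit. Then (P) holds with $\varepsilon_k=\kappa/k^2$ and $C=1/\kappa$. ∎
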